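\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Exact parameter ranges and rates for the Levenberg--Marquardt method under H\"older metric subregularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Levenberg--Marquardt method of Ahookhosh, Arag\'on Artacho, Fleming and Vuong for a system $h(x)=0$ whose Jacobian is H\"older continuous of order $\upsilon$. For each of their two local convergence theorems, we determine the exact range of the regularisation exponent $\eta$ and the exact worst-case rate. Suppose that the regularisation parameter is of size $\|h(x_k)\|^\eta$. Under H\"older metric subregularity of order $\delta>1/(1+\upsilon)$, local convergence is guaranteed if and only if $\eta<2(1+\upsilon)-2/(1+\upsilon)$. Under the \L{}ojasiewicz gradient inequality with an exponent $\theta$ too large for this case to apply, it is guaranteed if and only if $\eta<1-(2\theta-1)(1-\upsilon)/\upsilon$. The residual is then $O(k^{-1/(4\theta-2-\eta)})$, which improves the earlier rate $O(k^{-1/(4\theta-2)})$ and is attained. At an isolated zero of an analytic mapping we cover every order $\delta\le1/2$, and prove that subregularity of that order is equivalent to an explicit rate of convergence.
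\end{abstract}

\section{Introduction}

Let $h:\R^m\to\R^n$ be continuously differentiable, with Jacobian $J(x)=\nabla h(x)^T$. We are concerned with the system
\begin{equation}\label{eq:system}
h(x)=0,
\end{equation}
whose solution set $\Omega$ is nonempty and may have non-isolated points. We write $\psi:=\frac12\|h\|^2$ for the merit function and $\B(x,r)$ for the closed Euclidean ball. Given $\mu_k>0$, the Levenberg--Marquardt method sets $x_{k+1}=x_k+d_k$, where $d_k$ minimises
\[
\phi_k(d):=\|h(x_k)+J(x_k)d\|^2+\mu_k\|d\|^2.
\]
Equivalently,
\begin{equation}\label{eq:normal}
J(x_k)^T\big(h(x_k)+J(x_k)d_k\big)=-\mu_kd_k .
\end{equation}

The behaviour of the method near a point $x^*\in\Omega$ depends on how fast $\mu_k$ vanishes and on how well the residual controls the distance to $\Omega$. The latter is measured by the order $\delta$ in the inequality
\begin{equation}\label{eq:hms}
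\beta\dist(x,\Omega)\le\|h(x)\|^\delta,\qquad\forall x\in\B(x^*,r).
\end{equation}
For $\delta=1$ and a Lipschitz Jacobian, quadratic convergence was established by Yamashita and Fukushima~\cite{YF} with $\mu_k=\|h(x_k)\|^2$, and by Fan and Yuan~\cite{FY} with $\mu_k=\|h(x_k)\|^\eta$, $\eta\in[1,2]$. Fischer~\cite{F} worked with $\mu_k=\|\nabla\psi(x_k)\|$. Orders $\delta<1$ were treated in~\cite{GLY,ZL}.

Ahookhosh, Arag\'on Artacho, Fleming and Vuong~\cite{AAFV} allowed $J$ to be H\"older continuous of order $\upsilon\in{]0,1]}$ and introduced the rule
\begin{equation}\label{eq:mu}
\mu_k:=\xi_k\|h(x_k)\|^\eta+\omega_k\|J(x_k)^Th(x_k)\|^\eta .
\end{equation}
Here $\eta>0$, $\xi_k\in[\xi_{\min},\xi_{\max}]$ and $\omega_k\in[\omega_{\min},\omega_{\max}]$, the bounds being nonnegative with $\xi_{\min}+\omega_{\min}>0$. Their Theorem~1 gives superlinear convergence, of an order not exceeding $(1+\upsilon)\delta$, when
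\[
\delta>\frac1{1+\upsilon}\qquad\text{and}\qquad \frac2\delta-2<\eta<\frac1\varpi\Big(2\delta(1+\upsilon)-\frac2{1+\upsilon}\Big),
\]
where $\varpi=1$ if $\xi_{\min}>0$ and $\varpi=2-\delta$ otherwise. They ask whether $\dist(x_k,\Omega)\to0$ for the values of $\delta$ that this leaves out. Their Theorem~2 assumes in addition the \L{}ojasiewicz gradient inequality
\begin{equation}\label{eq:loj}
\psi(x)^\theta\le\kappa\|\nabla\psi(x)\|,\qquad\forall x\in\B(x^*,r).
\end{equation}
For $\theta>\frac12$ it asserts that $\|h(x_k)\|=O(k^{-1/(4\theta-2)})$, for a range of $\eta$ that is at best $\eta<\min\{\frac{2\upsilon}{1+\upsilon},2-2\theta\}$.

Later local analyses under~\eqref{eq:hms} include those of Wang and Fan~\cite{WF}, of Zheng, Chen and Tang~\cite{ZCT} for a modified method, and of Symoens, Rahimi and Ahookhosh~\cite{SRA} for inexact steps. They give sufficient conditions for superlinear convergence, with orders that depend on $\delta$. Globalised versions of~\eqref{eq:mu} are studied in~\cite{AFV}. Rates under \L{}ojasiewicz-type conditions are also known for methods whose subproblem contains the unsquared norm of the linearised residual~\cite{DIL,NN}, and for $\mu_k$ proportional to $\|h(x_k)\|$ when $\theta=\frac12$ and $\upsilon=1$~\cite{YG}.

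In this paper we leave the method of~\cite{AAFV} unchanged and obtain conditions that are both necessary and sufficient. Put
\begin{gather*}
\theta_c:=\frac{1+2\upsilon}{2+2\upsilon},\qquad
\eta_1:=2(1+\upsilon)-\frac2{1+\upsilon},\qquad
\eta_2:=1-\frac{(2\theta-1)(1-\upsilon)}{\upsilon},\\
q:=\min\Big\{1+\eta,\ 1+\upsilon,\ (1+\upsilon)\Big(1+\upsilon-\frac\eta2\Big)\Big\},\qquad
\chi:=\begin{cases}1,&\text{if }\xi_{\min}>0,\\2\theta,&\text{otherwise.}\end{cases}
\end{gather*}
The middle column of the following table says exactly when the method is locally convergent for every mapping that has a $\upsilon$-H\"older Jacobian and satisfies the hypothesis on the left.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
Hypothesis & Exact range & Rate\\
\hline
\eqref{eq:hms} with $\delta>\frac1{1+\upsilon}$, or \eqref{eq:loj} with $\theta<\theta_c$ & $\eta<\eta_1$ & superlinear of order $q$\\
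\eqref{eq:loj} with $\theta\ge\theta_c$ & $\chi\eta<\eta_2$ & $\|h(x_k)\|=O(k^{-1/(4\theta-2-\eta)})$\\
only \eqref{eq:hms}, with $\delta\le\frac1{1+\upsilon}$ & no $\eta$ & \\
\hline
\end{tabular}
\end{center}
The order $q$ is attained for every $\eta<\eta_1$. The rate in the second row is attained whenever $\xi_{\max}>0$. The necessity of $\chi\eta<\eta_2$ also shows that \cite[Theorem~2]{AAFV} needs a correction for small~$\upsilon$ (Remark~\ref{rem:correction}).

These statements concern the worst case over a class of mappings. For an analytic mapping with an isolated zero we prove one that is exact for the individual mapping. If $\xi_{\min}>0$, $\eta<1$ and $\delta\le\frac12$, then \eqref{eq:hms} holds if and only if $\|x_k-x^*\|=O(k^{-\delta/(2-2\delta-\eta)})$ uniformly over nearby starting points (Theorem~\ref{thm:analytic}).

Section~\ref{sec:prelim} relates conditions~\eqref{eq:hms} and~\eqref{eq:loj}. Section~\ref{sec:conv} contains the convergence theorems, and Section~\ref{sec:sharp} shows that they are sharp. Section~\ref{sec:app} applies them to analytic systems, including those of biochemical reaction networks. Section~\ref{sec:concl} lists what remains open.

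\section{H\"older subregularity and the \L{}ojasiewicz gradient inequality}\label{sec:prelim}

\begin{definition}
Let $x^*\in\Omega$. The mapping $h$ is \emph{H\"older metrically subregular} of order $\delta\in{]0,1]}$ around $(x^*,0)$ if \eqref{eq:hms} holds for some $\beta,r>0$. The function $\psi$ satisfies the \emph{\L{}ojasiewicz gradient inequality} at $x^*$ with exponent $\theta\in{]0,1[}$ if \eqref{eq:loj} holds for some $\kappa,r>0$.
\end{definition}

The following assumption is in force throughout.
\begin{description}
\item[(A)] There are $\upsilon\in{]0,1]}$ and $L,r>0$ with $\|J(x)-J(y)\|\le L\|x-y\|^\upsilon$ for all $x,y\in\B(x^*,r)$.
\end{description}
We write $p:=1+\upsilon$ and $\rho(x):=\|h(x)\|$. We use a common radius $r<1$ in all the hypotheses, small enough that $\rho\le1$ on $\B(x^*,r)$, and we let $\lambda>0$ be a bound for $\|J\|$ on this ball. Integrating (A) along a segment gives
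\begin{equation}\label{eq:taylor}
\|h(y)-h(x)-J(x)(y-x)\|\le L\|y-x\|^{p},\qquad\forall x,y\in\B(x^*,r).
\end{equation}
Since $\psi\le1$ on the ball, \eqref{eq:loj} remains true when $\theta$ is increased. We therefore always take $\theta\ge\frac12$, and put $\alpha:=2\theta-1\in{[0,1[}$. The letters $c$ and $C$ denote positive constants that do not depend on the running index and may change from line to line. We write $a_k\asymp b_k$ if $cb_k\le a_k\le Cb_k$.

We shall need two classical inequalities.

\begin{fact}\label{fact}
Let $\psi$ be real analytic near $x^*$ and nonnegative, with $\psi(x^*)=0$. Then:
\begin{enumerate}
\item[(i)] inequality \eqref{eq:loj} holds for some $\theta\in{]0,1[}$ and $\kappa,r>0$ \textup{(\L{}ojasiewicz~\cite{L})};
\item[(ii)] $\|x-x^*\|\,\|\nabla\psi(x)\|\ge\frac12\psi(x)$ for all $x$ near $x^*$ \textup{(Bochnak and \L{}ojasiewicz~\cite{BL})}.
\end{enumerate}
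\end{fact}

The next lemma is a form of the standard decrease principle for slopes; see, for instance, the proof of \cite[Theorem~3.7]{DIL}.

\begin{lemma}\label{lem:slope}
Assume \eqref{eq:loj} and let $\gamma:=(1-\alpha)/(2^{\theta+1}\kappa)$. If $x\notin\Omega$, $s>0$ and $\B(x,s)\subset\B(x^*,r)$, then there is $y\in\B(x,s)$ with
\[
\rho(y)\le\max\{0,\ \rho(x)-\gamma\rho(x)^\alpha s\}.
\]
In particular, $h$ is H\"older metrically subregular of order $1-\alpha=2-2\theta$ around $(x^*,0)$.
\end{lemma}

\begin{proof}
Let $f:=\rho^{1-\alpha}$. On $\B(x^*,r)\setminus\Omega$ we have $\|\nabla f\|=(1-\alpha)\rho^{-2\theta}\|\nabla\psi\|\ge2\gamma$. Let $y$ minimise $f+\gamma\|\cdot-x\|$ over $\B(x,s)$, and suppose that $f(y)>0$. Then $y$ is not an interior point, because a short move along $-\nabla f(y)$ would lower the objective. Hence $\|y-x\|=s$ and $f(y)\le f(x)-\gamma s$. As $t^{1/(1-\alpha)}\le t$ on $[0,1]$, we get
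\[
\frac{\rho(y)}{\rho(x)}\le\frac{f(y)}{f(x)}\le1-\gamma s\rho(x)^{\alpha-1}.
\]
For $x$ near $x^*$ we may take $s=\rho(x)^{1-\alpha}/\gamma$, which yields the last assertion.
\end{proof}

Note that $2-2\theta>1/p$ if and only if $\theta<\theta_c$. By \cite[Proposition~1]{AAFV}, an order $\delta>1/p$ at an \emph{isolated} zero forces $J(x^*)$ to be injective. We shall use the following counterpart for arbitrary zeros.

\begin{proposition}\label{prop:gap}
Assume \eqref{eq:hms} with $\delta>1/p$. Then there are $\sigma>0$ and $t_0\in{]0,r/4]}$ such that
\begin{equation}\label{eq:gap}
\|h(x)\|\ge\sigma\dist(x,\Omega)\quad\text{and}\quad\|J(x)^Th(x)\|\ge\frac\sigma2\|h(x)\|,\qquad\forall x\in\B(x^*,t_0).
\end{equation}
\end{proposition}

\begin{proof}
Let $\nu:=\delta p-1>0$ and $t_j:=2^{-j}t_0$, where $t_0\le r/4$ is so small that
\begin{equation}\label{eq:t0}
\beta^{-1}(9L)^\delta\sum_{j\ge0}t_j^\nu\le\frac12 .
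\end{equation}
Take $x\in\B(x^*,t_0)\setminus\Omega$ and a point $\bar x\in\Omega$ nearest to $x$, so that $\bar x\in\B(x^*,r/2)$. Put $D:=\|x-\bar x\|\le t_0$ and $z_0:=(x-\bar x)/D$. We claim that $\|J(\bar x)z_0\|>6Lt_0^\upsilon$.

Suppose not. We construct by induction vectors $z_j$ such that
\begin{equation}\label{eq:zj}
\|z_j-z_0\|\le\tfrac12\qquad\text{and}\qquad\|J(\bar x)z_j\|\le6Lt_j^\upsilon .
\end{equation}
Given $z_j$, the point $w_j:=\bar x+t_jz_j$ lies in $\B(x^*,r)$. By \eqref{eq:taylor} and $(3/2)^p\le3$, we have $\|h(w_j)\|\le9Lt_j^p$. Let $y_j\in\Omega$ be nearest to $w_j$, and set $z_{j+1}:=(y_j-\bar x)/t_j$. By~\eqref{eq:hms},
\[
\|z_{j+1}-z_j\|=t_j^{-1}\dist(w_j,\Omega)\le\beta^{-1}(9L)^\delta t_j^\nu .
\]
Adding the estimates obtained so far and using \eqref{eq:t0}, we get $\|z_{j+1}-z_0\|\le\frac12$. In particular $y_j\in\B(x^*,r)$. Since $h(y_j)=h(\bar x)=0$, \eqref{eq:taylor} gives $\|J(\bar x)z_{j+1}\|\le3Lt_j^\upsilon\le6Lt_{j+1}^\upsilon$. This completes the induction.

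By \eqref{eq:zj} we have $z_0^Tz_{j+1}\ge\frac12$. Thus, for large $j$,
\[
\|x-y_j\|^2=\|Dz_0-t_jz_{j+1}\|^2\le D^2-t_jD+\tfrac94t_j^2<D^2,
\]
which contradicts the choice of $\bar x$. The claim follows.

Put $\sigma:=3Lt_0^\upsilon$, so that $LD^\upsilon\le\sigma/2$. The claim and \eqref{eq:taylor} give $\|h(x)\|\ge2\sigma D-LD^p\ge\sigma D$. Using \eqref{eq:taylor} once more,
\[
D\|J(x)^Th(x)\|\ge h(x)^TJ(x)(x-\bar x)\ge\|h(x)\|\big(\|h(x)\|-LD^p\big)\ge\frac{\sigma D}2\|h(x)\|.\qedhere
\]
\end{proof}

\section{Local convergence of the method}\label{sec:conv}

We consider the following algorithm from~\cite{AAFV}.

\begin{center}
\fbox{\parbox{0.92\textwidth}{\textbf{Algorithm LM-AR.} Given $x_0\in\R^m$, for $k=0,1,\dots$ and as long as $h(x_k)\ne0$: choose $\xi_k\in[\xi_{\min},\xi_{\max}]$ and $\omega_k\in[\omega_{\min},\omega_{\max}]$, define $\mu_k$ by \eqref{eq:mu}, solve \eqref{eq:normal} for $d_k$, and set $x_{k+1}:=x_k+d_k$.}}
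\end{center}

If the algorithm stops, we extend the sequence by repeating its last term. Our assertions about the later terms are then trivial, and we do not mention this case again. We write $\rho_k:=\rho(x_k)$. With $M:=\xi_{\max}+\omega_{\max}\lambda^\eta$, we have
\begin{equation}\label{eq:muupper}
\mu_k\le M\rho_k^\eta\qquad\text{whenever }x_k\in\B(x^*,r).
\end{equation}

\begin{definition}
LM-AR is \emph{locally convergent} at $x^*$ if for every $\varepsilon>0$ there is $\bar r>0$ such that every sequence it generates from $x_0\in\B(x^*,\bar r)$ is well defined, stays in $\B(x^*,\varepsilon)$, and converges to a point of $\Omega$.
\end{definition}

A sequence $\{z_k\}$ \emph{converges to $z$ with order $q>1$} if $z_k\to z$ and $\|z_{k+1}-z\|\le C\|z_k-z\|^q$ for all large $k$. Our first theorem combines Proposition~\ref{prop:gap} with estimates in the style of~\cite{YF,F,AAFV}.

\begin{theorem}\label{thm:regular}
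Assume \eqref{eq:hms} with $\delta>1/p$, or \eqref{eq:loj} with $\theta<\theta_c$. If $0<\eta<\eta_1$, then LM-AR is locally convergent at $x^*$. For $x_0$ near $x^*$, both $\{\dist(x_k,\Omega)\}$ and $\{x_k\}$ converge with order $q$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:slope} and Proposition~\ref{prop:gap}, \eqref{eq:gap} holds under either hypothesis. Let $a:=\min\{1,p-\eta/2\}$. The condition $\eta<\eta_1$ means that $pa>1$. If $a<1$, then $\eta>2\upsilon$. Considering the cases $a=1$ and $a<1$ separately, we find
\begin{equation}\label{eq:q}
q=\min\{pa,\ \eta+a\}=a\min\{p,\ 1+\eta\}>1 .
\end{equation}

Let $x_k\in\B(x^*,\varepsilon)\setminus\Omega$ with $\varepsilon\le t_0$. Put $D_k:=\dist(x_k,\Omega)$ and let $\bar x_k\in\Omega$ be nearest to $x_k$. The constants below do not depend on $\varepsilon$. By \eqref{eq:gap}, \eqref{eq:muupper} and $\rho_k\le\lambda D_k$, we have $\mu_k\asymp D_k^\eta$. By \eqref{eq:taylor},
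\[
\mu_k\|d_k\|^2\le\phi_k(d_k)\le\phi_k(\bar x_k-x_k)\le L^2D_k^{2p}+\mu_kD_k^2,
\]
and therefore
\begin{equation}\label{eq:step}
\|d_k\|\le CD_k^a .
\end{equation}
For small $\varepsilon$ it follows that $x_{k+1}\in\B(x^*,t_0)$ and $L\|d_k\|^\upsilon\le\sigma/4$. Write $h_k:=h(x_k)$ and $J_k:=J(x_k)$. By \eqref{eq:normal},
\[
J_{k+1}^Th_{k+1}=(J_{k+1}-J_k)^Th_{k+1}+J_k^T(h_{k+1}-h_k-J_kd_k)-\mu_kd_k .
\]
Hence \eqref{eq:gap} gives $\frac\sigma2\rho_{k+1}\le\frac\sigma4\rho_{k+1}+\lambda L\|d_k\|^p+\mu_k\|d_k\|$. Together with \eqref{eq:q} and \eqref{eq:step}, this yields
\begin{equation}\label{eq:rec}
D_{k+1}\le C\big(\|d_k\|^p+D_k^\eta\|d_k\|\big)\le CD_k^q .
\end{equation}

Decrease $\varepsilon$ so that \eqref{eq:rec} implies $D_{k+1}\le D_k/2$. If $x_0,\dots,x_k\in\B(x^*,\varepsilon)$, then
\[
\|x_{k+1}-x^*\|\le\|x_0-x^*\|+\sum_{j\le k}\|d_j\|\le\|x_0-x^*\|+CD_0^a\sum_{j\ge0}2^{-aj}.
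\]
The right-hand side is at most $\varepsilon$ when $x_0$ is close to $x^*$. By induction, the sequence stays in $\B(x^*,\varepsilon)$ and has finite length. Its limit $\bar x$ belongs to $\Omega$, and $D_k\to0$ with order $q$.

Finally, $D_k\le\|d_k\|+D_{k+1}$ gives $D_k\le2\|d_k\|$. By \eqref{eq:step}, the first inequality in \eqref{eq:rec}, and \eqref{eq:q},
\[
\|d_{k+1}\|\le CD_{k+1}^a\le C\|d_k\|^{a\min\{p,1+\eta\}}=C\|d_k\|^q .
\]
Thus $\sum_{j>k}\|d_j\|=o(\|d_k\|)$, so $\|x_k-\bar x\|/\|d_k\|\to1$ and $x_k\to\bar x$ with order $q$.
\end{proof}

\begin{remark}
For $\delta=1$, the order $q$ of the distances is the one found in \cite[Theorem~1]{AAFV}, where the same order for the iterates requires $\eta\le2\upsilon$. Theorem~\ref{thm:regular} removes that requirement, as well as all dependence on $\delta$ and $\varpi$.
\end{remark}

Together with Theorem~\ref{thm:regular}, the following example answers the question of~\cite{AAFV} recalled in the introduction.

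\begin{example}\label{ex:stationary}
Let $h(x):=|x|^p(2+\sin(7\ln|x|))$ on $\R$, with $h(0):=0$. Since $|h'(x)|\le C|x|^\upsilon$ and $|h''(x)|\le C|x|^{\upsilon-1}$ for $x\neq0$, (A) holds. Since $h(x)\ge|x|^p$, \eqref{eq:hms} holds at $0$ for every $\delta\le1/p$. For $x>0$,
\[
h'(x)=x^\upsilon\big(2p+p\sin(7\ln x)+7\cos(7\ln x)\big),
\]
which changes sign at points arbitrarily close to $0$. These points are not solutions. At each of them the step is zero if $\xi_k>0$, and is not determined by \eqref{eq:normal} if $\xi_k=0$. Hence LM-AR is not locally convergent for any $\eta$.
\end{example}

\subsection{Convergence under the \L{}ojasiewicz gradient inequality}

We now assume \eqref{eq:loj} with $\theta\ge\theta_c$, that is, with $\alpha\ge\upsilon/(1+\upsilon)$. Then
\begin{equation}\label{eq:eta2}
\alpha+\frac\alpha\upsilon\ge1\qquad\text{and}\qquad\eta_2=1+\alpha-\frac\alpha\upsilon\le\min\{1,2\alpha\}.
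\end{equation}

In~\cite{AAFV}, the decrease of $\psi$ is bounded below by a constant times $\|\nabla\psi(x_k)\|^2$, as for a gradient step. That bound gains nothing from the smallness of $\mu_k$. We compare $d_k$ instead with the displacement to the point given by Lemma~\ref{lem:slope}, which uses \eqref{eq:loj} on a whole ball around $x_k$. Measuring progress by the unsquared norm goes back to Nesterov~\cite{N}. Comparison with a point on a lower level is used in~\cite{YG} for $\theta=\frac12$ and $\upsilon=1$, and is related to the variational arguments of~\cite{DIL}. Here the comparison has a second role: it gives a lower bound on the length scale of the model decrease, and this bound absorbs the H\"older remainder.

\begin{proposition}\label{prop:descent}
Assume \eqref{eq:loj} with $\theta\ge\theta_c$. There is $\Lambda>0$, depending only on $L,\upsilon,\kappa,\theta$ and $r$, with the following property. If $x_k\in\B(x^*,r/2)\setminus\Omega$ and $\mu_k\ge\Lambda\rho_k^{\eta_2}$, then
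\begin{equation}\label{eq:descent}
\rho_k-\rho_{k+1}\ge\frac{\mu_k}{4\rho_k}\max\{\|d_k\|,s_k\}^2,\qquad\text{where }s_k:=\frac{\gamma\rho_k^{1+\alpha}}{4\mu_k}.
\end{equation}
\end{proposition}

\begin{proof}
Choose $\Lambda\ge4/r^2$ so large that $b:=\gamma/(4\Lambda)$ satisfies $b\le r/2$, $\gamma b\le1$ and $Lb^\upsilon\le\gamma/16$. We drop the index $k$. By \eqref{eq:eta2} we have $s\le b\rho^{\alpha/\upsilon}$. Since $\rho\le1$, it follows that
\begin{equation}\label{eq:s}
s\le\frac r2,\qquad\gamma\rho^\alpha s\le\rho,\qquad Ls^\upsilon\le\frac{\gamma\rho^\alpha}{16}=\frac{\mu s}{4\rho}.
\end{equation}
Lemma~\ref{lem:slope} provides $y\in\B(x,s)$ with $\|h(y)\|\le\rho-\gamma\rho^\alpha s$. By \eqref{eq:taylor} and \eqref{eq:s},
\[
\|h(x)+J(x)(y-x)\|\le\|h(y)\|+Ls^{p}\le\rho-\tfrac12\gamma\rho^\alpha s .
\]
As $(\rho-t)^2\le\rho^2-\rho t$ for $t\in[0,\rho]$, we obtain
\[
\phi(d)\le\phi(y-x)\le\rho^2-\tfrac12\gamma\rho^{1+\alpha}s+\mu s^2=\rho^2-\mu s^2 .
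\]

Define $T>0$ by $\phi(d)=\rho^2-\mu T^2$. We have just shown that $T\ge s$. By \eqref{eq:normal}, $\mu T^2=\|J(x)d\|^2+\mu\|d\|^2$, so that also $T\ge\|d\|$. Moreover, $\phi(d)\ge0$ gives $T\le\rho/\sqrt\mu\le\Lambda^{-1/2}\le r/2$. Hence $x+d\in\B(x^*,r)$, and \eqref{eq:taylor} yields
\[
\|h(x+d)\|\le\sqrt{\rho^2-\mu T^2}+LT^{1+\upsilon}\le\rho-\frac{\mu T^2}{2\rho}+Ls^{\upsilon-1}T^2\le\rho-\frac{\mu T^2}{4\rho}.
\]
The second inequality uses $T\ge s$ and $\upsilon\le1$, and the third uses \eqref{eq:s}. This proves~\eqref{eq:descent}.
\end{proof}

We can now prove our main convergence result.

\begin{theorem}\label{thm:singular}
Assume \eqref{eq:loj} with $\theta\in{[\theta_c,1[}$, and let $0<\chi\eta<\eta_2$. Then LM-AR is locally convergent at $x^*$. Moreover, there are $\bar r,C>0$ such that every sequence generated from $x_0\in\B(x^*,\bar r)$, with limit $\bar x\in\Omega$, satisfies
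\begin{equation}\label{eq:rates}
\|h(x_k)\|\le Ck^{-\frac1{4\theta-2-\eta}}\qquad\text{and}\qquad\|x_k-\bar x\|\le Ck^{-\frac{2-2\theta}{4\theta-2-\eta}},\qquad\forall k\ge1 .
\end{equation}
\end{theorem}

\begin{proof}
Let $c_1:=\xi_{\min}$ if $\xi_{\min}>0$, and $c_1:=\omega_{\min}(2^\theta\kappa)^{-\eta}$ otherwise. By \eqref{eq:mu} and \eqref{eq:loj}, $\mu_k\ge c_1\rho_k^{\chi\eta}$ whenever $x_k\in\B(x^*,r)$. Since $\chi\eta<\eta_2$, for every sufficiently small $\varepsilon\le r/2$ Proposition~\ref{prop:descent} applies to all $x_k\in\B(x^*,\varepsilon)\setminus\Omega$. Bounding the squared maximum in \eqref{eq:descent} below by $s_k\|d_k\|$ and by $s_k^2$, and using \eqref{eq:muupper}, we get
\begin{equation}\label{eq:two}
\rho_k-\rho_{k+1}\ge\frac\gamma{16}\rho_k^\alpha\|d_k\|\qquad\text{and}\qquad\rho_{k+1}\le\rho_k(1-c_2\rho_k^\tau).
\end{equation}
Here $c_2:=\gamma^2/(64M)$ and $\tau:=2\alpha-\eta=4\theta-2-\eta$. Note that $\tau>0$, because $\eta\le\chi\eta<\eta_2\le2\alpha$.

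We continue with the usual finite-length argument, cf.~\cite{AB,AAFV}. The first inequality in \eqref{eq:two} and the concavity of $t\mapsto t^{1-\alpha}$ give
\begin{equation}\label{eq:length}
\|d_k\|\le c_3\big(\rho_k^{1-\alpha}-\rho_{k+1}^{1-\alpha}\big),\qquad c_3:=\frac{16}{\gamma(1-\alpha)}.
\end{equation}
Choose $\bar r>0$ with $\bar r+c_3(\lambda\bar r)^{1-\alpha}\le\varepsilon$, and let $x_0\in\B(x^*,\bar r)$. If $x_0,\dots,x_k\in\B(x^*,\varepsilon)$, then summing \eqref{eq:length} shows that $\|x_{k+1}-x^*\|\le\bar r+c_3\rho_0^{1-\alpha}\le\varepsilon$. So the sequence stays in $\B(x^*,\varepsilon)$, has finite length, and converges to some $\bar x$ with
\begin{equation}\label{eq:tail}
\|x_k-\bar x\|\le c_3\rho_k^{1-\alpha}.
\end{equation}

Since $(1-t)^{-\tau}\ge1+\tau t$ for $t\in{[0,1[}$, the second inequality in \eqref{eq:two} implies $\rho_{k+1}^{-\tau}\ge\rho_k^{-\tau}+c_2\tau$. Therefore $\rho_k\le(c_2\tau k)^{-1/\tau}$ for all $k\ge1$. In particular $\bar x\in\Omega$, and \eqref{eq:rates} follows from \eqref{eq:tail}.
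\end{proof}

\begin{remark}\label{rem:endpoint}
(i) The proof uses rule \eqref{eq:mu} only through the bounds $\Lambda\rho_k^{\eta_2}\le\mu_k\le M\rho_k^\eta$. It therefore also covers exponents that vary with $k$ in an interval $[\eta,\eta']$ with $\chi\eta'<\eta_2$. Varying exponents were suggested for future study in~\cite{AAFV}.

(ii) For the same reason, the endpoint $\chi\eta=\eta_2$ is admissible when $c_1\ge\Lambda$. In that case \eqref{eq:rates} holds if $\tau>0$. If $\tau=0$, then \eqref{eq:two} shows that the residuals converge linearly. This happens, for example, when $\upsilon=1$, $\theta=\frac34$, $\eta=1$ and $\xi_{\min}\ge\Lambda$.
\end{remark}

\section{Sharpness of the ranges and rates}\label{sec:sharp}

In this section we fix $\upsilon\in{]0,1]}$, $\eta>0$ and the bounds on $\xi_k$ and $\omega_k$. All examples have $x^*=0$. Unless otherwise stated, the algorithm is run with $\xi_k=\xi:=\xi_{\min}$ and $\omega_k=\omega:=\omega_{\min}$. We fix a smooth function $\zeta:\R\to[0,1]$ with $\zeta=1$ on $]-\infty,\frac18]$ and $\zeta=0$ on $[\frac14,\infty[$. Our constructions modify a simple mapping on small discs, and the next lemma controls the smoothness of the result.

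\begin{lemma}\label{lem:glue}
Let $B_i\subset\R^2$ be pairwise disjoint closed discs with radii $t_i\to0$. Let $w_i\in C^2(\R^2)$ vanish outside $B_i$ and satisfy $\|\nabla^2w_i\|\le Kt_i^{\upsilon-1}$, with $K$ independent of $i$. Then $\sum_iw_i$ is continuously differentiable and its gradient is H\"older continuous of order $\upsilon$.
\end{lemma}

\begin{proof}
Integrating from the boundary of $B_i$ gives $\|\nabla w_i\|\le Kt_i^\upsilon$ and $|w_i|\le Kt_i^{1+\upsilon}$. As the supports are disjoint, the series and the series of gradients converge uniformly. Furthermore,
\[
\|\nabla w_i(x)-\nabla w_i(y)\|\le\min\{Kt_i^{\upsilon-1}\|x-y\|,\ 2Kt_i^\upsilon\}\le2K\|x-y\|^\upsilon,
\]
and for given $x$ and $y$ the left-hand side is nonzero for at most two indices.
\end{proof}

\subsection{The superlinear case}

Let $h_1(u,v):=u+|v|^p$. We show that a second equation, which does not change the solution set, can force the method to take long steps along that set.

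\begin{lemma}\label{lem:steps}
Let $\eta>2\upsilon$ and $a:=p-\eta/2$. Let $z_i\to0$ be points of $\R^2$ with $e_i:=h_1(z_i)>0$, such that the discs $\B(z_i,e_i/4)$ are pairwise disjoint. Let $\Delta_i\in\R^2$ satisfy
\begin{equation}\label{eq:presc}
e_i+\nabla h_1(z_i)^T\Delta_i=0\qquad\text{and}\qquad\|\Delta_i\|\le Ce_i^a .
\end{equation}
Then there is $h_2:\R^2\to\R$ such that $h=(h_1,h_2)$ satisfies \textup{(A)} and \eqref{eq:hms} with $\delta=1$, has solution set $\Omega=h_1^{-1}(0)$, and has LM-AR step $\Delta_i$ at $z_i$ for all large $i$.
\end{lemma}

\begin{proof}
Near the origin, $1\le\|\nabla h_1\|\le2$. For $\mu\ge0$ define
\[
F_i(\mu):=\xi\big(e_i^2+4\mu\|\Delta_i\|^2\big)^{\eta/2}+\omega\|e_i\nabla h_1(z_i)-2\mu\Delta_i\|^\eta ,
\]
and put $\bar\mu_i:=(\xi+\omega)(3e_i)^\eta$. By \eqref{eq:presc}, $\sqrt{\bar\mu_i}\,\|\Delta_i\|\le Ce_i^p=o(e_i)$. Hence $F_i(\bar\mu_i)\le\bar\mu_i$ for large $i$, and we discard the other indices. Since $F_i(0)>0$, there is $\hat\mu_i\in{]0,\bar\mu_i]}$ with $F_i(\hat\mu_i)=\hat\mu_i$. Noting that $\Delta_i\ne0$, set
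\[
w_i(z):=\sqrt{\hat\mu_i}\;\zeta\Big(\frac{\|z-z_i\|}{e_i}\Big)\Big(2\|\Delta_i\|-\frac{\Delta_i^T(z-z_i)}{\|\Delta_i\|}\Big),\qquad h_2:=\sum_iw_i .
\]
We have $\sqrt{\hat\mu_i}\,\|\Delta_i\|\le Ce_i^p$ and $\sqrt{\hat\mu_i}\le Ce_i^\upsilon$. Thus $\|\nabla^2w_i\|\le Ce_i^{\upsilon-1}$, and (A) follows from Lemma~\ref{lem:glue}. After discarding finitely many more indices, $h_1\ge e_i/2$ on $\B(z_i,e_i/4)$. So $h_2$ vanishes on $h_1^{-1}(0)$, which is therefore $\Omega$. Changing only the coordinate $u$ shows that $\dist(z,\Omega)\le|h_1(z)|\le\|h(z)\|$.

At $z_i$ we have $h_2=2\sqrt{\hat\mu_i}\|\Delta_i\|$ and $\nabla h_2=-\sqrt{\hat\mu_i}\,\Delta_i/\|\Delta_i\|$. Hence rule \eqref{eq:mu} returns the value $F_i(\hat\mu_i)=\hat\mu_i$. Moreover $h(z_i)+J(z_i)\Delta_i=(0,\sqrt{\hat\mu_i}\|\Delta_i\|)$, and $J(z_i)^T$ maps this vector to $-\hat\mu_i\Delta_i$. So $\Delta_i$ solves \eqref{eq:normal}.
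\end{proof}

\begin{theorem}\label{thm:sharp1}
In each of the following cases there is a mapping satisfying \textup{(A)} and \eqref{eq:hms} with $\delta=1$, and hence with every $\delta\le1$, that has the stated property.
\begin{enumerate}
\item[(i)] If $\eta\ge\eta_1$, then LM-AR has cycles of length two outside $\Omega$ in every neighbourhood of~$0$.
\item[(ii)] If $\eta<\eta_1$, then LM-AR generates a sequence $x_k\to0$ outside $\Omega$ with $\|x_{k+1}\|\asymp\|x_k\|^q$ and $\dist(x_{k+1},\Omega)\asymp\dist(x_k,\Omega)^q$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $E(v',v):=|v'|^p-|v|^p-p\operatorname{sgn}(v)|v|^\upsilon(v'-v)$. For $z=(u,v)$ and $z'=(u',v')$,
\begin{equation}\label{eq:bregman}
h_1(z)+\nabla h_1(z)^T(z'-z)=h_1(z')-E(v',v).
\end{equation}

(i) Here $\eta\ge\eta_1>2\upsilon$ and $a=p-\eta/2\le1/p$. Let $v_j:=4^{-j}$ and $z_j^\pm:=((2p-1)v_j^p,\pm v_j)$. Then
\[
e_j:=h_1(z_j^\pm)=2pv_j^p=E(\pm v_j,\mp v_j).
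\]
By \eqref{eq:bregman}, the vectors $\Delta_j^\pm:=z_j^\mp-z_j^\pm$ satisfy the equation in \eqref{eq:presc}. For large $j$ we also have $\|\Delta_j^\pm\|=2v_j\le Ce_j^{1/p}\le Ce_j^a$, and the discs $\B(z_j^\pm,e_j/4)$ are disjoint because $e_j=o(v_j)$. Lemma~\ref{lem:steps} gives a mapping for which the method alternates between $z_j^+$ and $z_j^-$ for every large $j$.

(ii) Suppose first that $\eta\le2\upsilon$, so that $q=1+\min\{\eta,\upsilon\}$. For $h(x):=x+|x|^p$ on $\R$ and small $x_k>0$,
\[
x_{k+1}=\frac{\mu_kx_k+\upsilon h'(x_k)x_k^p}{h'(x_k)^2+\mu_k}\asymp x_k^{1+\eta}+x_k^{p}\asymp x_k^q .
\]

Now let $2\upsilon<\eta<\eta_1$, so that $1/p<a<1$ and $q=pa$. Put $v_0:=\frac12$ and, for $k\ge1$,
\[
v_k:=v_{k-1}^q,\qquad e_k:=E(v_k,v_{k-1})>0,\qquad z_k:=(e_k-v_k^p,\ v_k).
\]
Then $h_1(z_k)=e_k=(\upsilon+o(1))v_{k-1}^p=(\upsilon+o(1))v_k^{1/a}=o(v_k)$. Consequently $\|z_k\|/v_k\to1$, and the discs $\B(z_k,e_k/4)$ are disjoint for large $k$. The vectors $\Delta_k:=z_{k+1}-z_k$ satisfy \eqref{eq:presc}, by \eqref{eq:bregman} and because $\|\Delta_k\|\asymp v_k\asymp e_k^a$. By Lemma~\ref{lem:steps}, a tail of $\{z_k\}$ is generated by LM-AR. Finally $\|z_{k+1}\|\asymp\|z_k\|^q$, $\dist(z_k,\Omega)\asymp e_k$ and $e_{k+1}\asymp e_k^q$.
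\end{proof}

For $\upsilon=1$ we have $\eta_1=3$. The next example shows that this threshold cannot be raised even for polynomial systems, however $\xi_k$ and $\omega_k$ are chosen.

\begin{example}\label{ex:poly}
Let $\eta\ge3$ and $A:=72\sqrt{\xi_{\max}+\omega_{\max}}$. With $e:=u+v^2$, define
\[
h(u,v):=\big(e,\ 2Ae(v^2+16e)\big).
\]
The solution set is the parabola $e=0$, and \eqref{eq:hms} holds with $\delta=1$. Consider an iterate in
\[
S:=\{(u,v):\ 0<v\le\varepsilon,\ v^2/2\le e\le v^2\},
\]
where $\varepsilon$ is small in terms of $A$. For $d=(d_u,d_v)$, the components of $h+Jd$ are
\[
\ell_1=e+d_u+2vd_v,\qquad \ell_2=2A\big(2ve\,d_v-16e^2+(v^2+32e)\ell_1\big).
\]
Both vanish for $d=(-17e,8e/v)$, a vector of norm at most $9v$. On $S$ we have $\|h\|\le2v^2$ and $\|J\|\le2$, so $\mu_k\le64(\xi_{\max}+\omega_{\max})v^6$. Comparing values of $\phi_k$, we see that the actual step satisfies $|\ell_1|,|\ell_2|\le9v\sqrt{\mu_k}\le Av^4$. Hence
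\[
\Big|d_v-\frac{8e}v\Big|\le\frac{v^4/2+33Av^6}{v^3}\le v,\qquad\text{so that}\qquad 3v\le d_v\le9v .
\]
The next iterate has $v^+=v+d_v\ge4v$ and $e^+=\ell_1+d_v^2$. Since $(d_v/v^+)^2\in[\frac9{16},\frac{81}{100}]$ and $|\ell_1|\le Av^4$, we get $e^+/(v^+)^2\in[\frac12,1]$. Thus every sequence started in $S$ remains there, with $v$ at least quadrupled at each step, until $v>\varepsilon$. As the interior of $S$ accumulates at $0$, LM-AR is not locally convergent.
\end{example}

\subsection{The sublinear case}

\begin{theorem}\label{thm:sharp2}
Let $\theta\in{[\theta_c,1[}$. In each of the following cases there is a mapping with $\Omega=\{0\}$ that satisfies \textup{(A)}, \eqref{eq:loj} with exponent $\theta$, and \eqref{eq:hms} with $\delta=2-2\theta$, and that has the stated property.
\begin{enumerate}
\item[(i)] If $\chi\eta\ge\eta_2$, then LM-AR has cycles of length two outside $\Omega$ in every neighbourhood of~$0$.
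\item[(ii)] If $\chi\eta<\eta_2$ and $\xi_{\max}>0$, then for $\xi_k=\xi_{\max}$ and every small $x_0\neq0$ both bounds in \eqref{eq:rates} are attained up to constant factors.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $N:=1/(1-\alpha)\ge p$ and $h_0(z):=\|z\|^N$. This function satisfies (A), and $\|\nabla h_0\|=Nh_0^\alpha$. By Lemma~\ref{lem:slope}, \eqref{eq:hms} will follow from \eqref{eq:loj}. For any scalar function $h$, the solution of \eqref{eq:normal} is
\begin{equation}\label{eq:scalar}
d_k=-\frac{h(x_k)\nabla h(x_k)}{\|\nabla h(x_k)\|^2+\mu_k}.
\end{equation}
Its length depends only on $h(x_k)$ and $\|\nabla h(x_k)\|$.

(i) We work in $\R^2=\mathbb C$, and rotate the gradient of $h_0$ at selected points without creating critical points. For $j\ge1$ let $R_j:=4^{-j}$ and $b_j:=R_j^N$. On the circle $|z|=R_j$, the step \eqref{eq:scalar} for $h_0$ has length
\[
l_j:=\frac{Nb_j^{1+\alpha}}{N^2b_j^{2\alpha}+\xi b_j^\eta+\omega N^\eta b_j^{(1+\alpha)\eta}}\le\frac{R_j}N<R_j .
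\]
Since $2\alpha\ge\eta_2$ and $\chi\eta\ge\eta_2$, the denominator is at most $Cb_j^{\eta_2}$. By \eqref{eq:eta2} we get $l_j\ge cb_j^{\alpha/\upsilon}$, that is,
\begin{equation}\label{eq:lj}
R_j^{N-1}=b_j^\alpha\le Cl_j^\upsilon .
\end{equation}

Choose points $P_j,Q_j$ on this circle with $|P_j-Q_j|=l_j$. The discs of radius $l_j/4$ centred at these points lie in the annulus $\frac34R_j\le|z|\le\frac54R_j$, and all of them are pairwise disjoint. On the disc with centre $Z\in\{P_j,Q_j\}$ define
\[
\Phi(z):=Z+\exp\!\big(\mathrm i\,\vartheta_Z\,\zeta(|z-Z|/l_j)\big)(z-Z),
\]
with an angle $\vartheta_Z\in[-\pi,\pi]$ to be chosen. Elsewhere let $\Phi(z):=z$. The map $\Phi$ sends each disc onto itself and is a smooth diffeomorphism of $\mathbb C\setminus\{0\}$; its inverse is obtained by changing the signs of the angles. By scaling, the first derivatives of $\Phi$ and $\Phi^{-1}$ are bounded by a constant $C$. On the discs of index $j$, the second derivatives of $\Phi$ are bounded by $C/l_j$.

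Set $h:=h_0\circ\Phi$. Then $\Omega=\{0\}$ and $\|\nabla h\|\ge ch^\alpha$ off the origin, so \eqref{eq:loj} holds with exponent $\theta$. The difference $h-h_0$ is a sum of smooth functions supported in the discs. On a disc of index $j$, the chain rule, $l_j<R_j$ and \eqref{eq:lj} give
\[
\|\nabla^2(h-h_0)\|\le C\big(R_j^{N-2}+R_j^{N-1}/l_j\big)\le Cl_j^{\upsilon-1}.
\]
So (A) holds by Lemma~\ref{lem:glue}.

At a centre $Z$ we have $h(Z)=h_0(Z)$ and $\nabla h(Z)=\exp(-\mathrm i\vartheta_Z)\nabla h_0(Z)$. Choose the angles so that $\nabla h(P_j)$ is a positive multiple of $P_j-Q_j$ and $\nabla h(Q_j)$ is a positive multiple of $Q_j-P_j$. The steps at both points still have length $l_j$. By \eqref{eq:scalar}, the method maps $P_j$ to $Q_j$ and $Q_j$ to $P_j$.

(ii) Take $h=h_0$ on $\R$ and, by symmetry, $x_0>0$. Let $\tau=2\alpha-\eta>0$. From \eqref{eq:scalar} and $\mu_k\ge\xi_{\max}h(x_k)^\eta$ we get
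\[
x_k>x_{k+1}=x_k\Big(1-\frac1N\,\frac{h'(x_k)^2}{h'(x_k)^2+\mu_k}\Big)\ge x_k\Big(1-\frac N{\xi_{\max}}x_k^{N\tau}\Big).
\]
For small $x_0$ this implies $x_{k+1}^{-N\tau}\le x_k^{-N\tau}+C$. Hence $h(x_k)\ge ck^{-1/\tau}$ and $x_k\ge ck^{-(1-\alpha)/\tau}$ for $k\ge1$, with $c$ depending on $x_0$.
\end{proof}

\begin{remark}\label{rem:correction}
Take $\upsilon=\frac13$, $\theta=\frac34$, $\xi_k=1$ and $\omega_k=0$. Then $\eta_2=0$, so Theorem~\ref{thm:sharp2}(i) applies to every $\eta>0$. However, \cite[Theorem~2]{AAFV} asserts local convergence for $\eta<\frac12$, so that statement is not correct for all $\upsilon$. Its proof substitutes an upper bound for $\|d_k\|$ into $\|d_k\|^{\upsilon-1}$, which is not legitimate when $\upsilon<1$. For $\upsilon\ge\frac12$ one has $2-2\theta\le\eta_2$, so for $\theta\ge\theta_c$ the statement of~\cite{AAFV} is then recovered from Theorem~\ref{thm:singular}.
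\end{remark}

\section{Application to analytic systems and biochemical networks}\label{sec:app}

If $h$ is real analytic near $x^*$, then (A) holds with $\upsilon=1$. In this case $\theta_c=\frac34$, and $\eta_2=1$ whatever the value of $\theta$. One can therefore choose $\eta$ without knowing the \L{}ojasiewicz exponent.

\begin{corollary}\label{cor:analytic}
Let $h$ be real analytic near $x^*\in\Omega$. Suppose that $\xi_{\min}>0$ and $\eta<1$, or that $\eta\le\frac12$. Then LM-AR is locally convergent at $x^*$, and \eqref{eq:rates} holds for every $\theta\in{[\frac34,1[}$ for which \eqref{eq:loj} does. In particular, $\|h(x_k)\|=o(k^{-1/(2-\eta)})$.
\end{corollary}

\begin{proof}
By Fact~\ref{fact}(i), \eqref{eq:loj} holds for some $\theta\in{[\frac34,1[}$. For any such $\theta$ we have $\chi\eta<1$, so Theorem~\ref{thm:singular} applies. The last assertion follows from $4\theta-2<2$.
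\end{proof}

At an isolated zero with a non-injective Jacobian one must have $\delta\le\frac12$, so that \cite[Theorem~1]{AAFV} does not apply, as its authors point out. The next theorem covers all these orders, and shows that its rate is the right one for each mapping.

\begin{theorem}\label{thm:analytic}
Let $h$ be real analytic near an isolated zero $x^*$. Let $\xi_{\min}>0$, $\eta\in{]0,1[}$ and $\delta\in{]0,\frac12]}$. The following are equivalent:
\begin{enumerate}
\item[(a)] $h$ is H\"older metrically subregular of order $\delta$ around $(x^*,0)$;
\item[(b)] there are $\bar r,C>0$ such that every sequence generated by LM-AR from $x_0\in\B(x^*,\bar r)$ satisfies $\|x_k-x^*\|\le Ck^{-\delta/(2-2\delta-\eta)}$ for all $k\ge1$.
\end{enumerate}
When they hold, $\|h(x_k)\|=O(k^{-1/(2-2\delta-\eta)})$ for $x_0$ near $x^*$.
\end{theorem}

\begin{proof}
Assume (a). Near $x^*$ we have $\|x-x^*\|=\dist(x,\Omega)\le C\psi(x)^{\delta/2}$. By Fact~\ref{fact}(ii), \eqref{eq:loj} holds with $\theta=1-\delta/2\ge\frac34$. Then $4\theta-2-\eta=2-2\delta-\eta$ and $2-2\theta=\delta$. Theorem~\ref{thm:singular} gives (b) and the last assertion, because the limit must be $x^*$ when $\bar r$ is small.

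Assume (b), and let $x_0\ne x^*$ be close to $x^*$. By Fact~\ref{fact}(i), the hypotheses of Theorem~\ref{thm:singular} hold for some $\theta$. Its proof shows that \eqref{eq:descent} is valid along any sequence generated from $x_0$. Since $\mu_j\ge\xi_{\min}\rho_j^\eta$ and $\rho_j\le\rho_0$,
\[
\sum_{j\ge0}\|d_j\|^2\le\frac4{\xi_{\min}}\sum_{j\ge0}\rho_j^{1-\eta}(\rho_j-\rho_{j+1})\le\frac{4\rho_0^{2-\eta}}{\xi_{\min}}.
\]
Put $\tau:=2-2\delta-\eta>0$. By (b) and the Cauchy--Schwarz inequality, for every $k\ge1$,
\[
\|x_0-x^*\|\le\|x_k-x^*\|+\sum_{j<k}\|d_j\|\le Ck^{-\delta/\tau}+2\xi_{\min}^{-1/2}\sqrt k\,\rho_0^{1-\eta/2}.
\]
Choose $k:=\lceil\rho_0^{-\tau}\rceil\le2\rho_0^{-\tau}$. Both terms on the right are then at most $C\rho_0^\delta$, with $C$ independent of $x_0$. This is (a).
\end{proof}

\begin{example}
The Powell singular function, discussed in \cite[Example~1]{AAFV}, is
\[
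h(x)=\big(x_1+10x_2,\ \sqrt5(x_3-x_4),\ (x_2-2x_3)^2,\ \sqrt{10}(x_1-x_4)^2\big).
\]
The four linear forms that appear are independent, so its best order of subregularity at $0$ is $\delta=\frac12$. By Lemma~\ref{lem:slope} and the proof above, its best \L{}ojasiewicz exponent is $\theta=\frac34$. The results of~\cite{AAFV} give $\|h(x_k)\|=O(k^{-1})$, at best for $\eta<\frac12$. For $\xi_{\min}>0$, Theorem~\ref{thm:analytic} gives $\|h(x_k)\|=O(k^{-1/(1-\eta)})$ for every $\eta<1$, and this exponent tends to infinity as $\eta\to1$.
\end{example}

In~\cite[Section~4]{AAFV}, the moiety conserved steady states of a biochemical reaction network are written as the zeros of a mapping whose components are linear combinations of exponentials of affine functions. Such a mapping is analytic. The experiments there use $\xi_k=\max\{0.95^{2k},10^{-9}\}$ and $\omega_k=0.95^k$, and select $\eta=0.999$. For this value, \cite[Theorem~2]{AAFV} requires $\theta<0.5005$. By Lemma~\ref{lem:slope} and Proposition~\ref{prop:gap}, that would force ordinary metric subregularity, which was not established for these systems. Corollary~\ref{cor:analytic} covers these parameters at every steady state. The rate \eqref{eq:rates} also improves as $\eta$ increases to $1$, which agrees with the trend reported in those experiments.

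\section{Conclusion and open questions}\label{sec:concl}

We have determined the exponents $\eta$ for which LM-AR is locally convergent on each class of mappings considered in~\cite{AAFV}, together with the worst-case rates. Above the order $\delta=1/(1+\upsilon)$, the range is $\eta<\eta_1$ and the order of convergence is $q$. At or below that order, subregularity alone is not sufficient. Under the \L{}ojasiewicz gradient inequality with $\theta\ge\theta_c$, the range is $\chi\eta<\eta_2$ and the rate is \eqref{eq:rates}.

Two questions are not settled here. When $\xi_{\max}=0$, our range for $\eta$ is exact and \eqref{eq:rates} is valid, but we have not shown that this rate is attained. Also, Example~\ref{ex:poly} shows that the threshold $\eta_1=3$ is sharp for analytic mappings, whereas the mappings that attain the order $q=4-\eta$ for $2<\eta<3$ are not analytic. A higher order may hold for analytic mappings in that interval.

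\end{document}
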